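# A Short Proof of the Error Bound for Robust CLIME

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Wang & Gu (2017), which bounds the error of the Robust CLIME estimator of a sparse Gaussian precision matrix when up to $n_2$ entries of each variable are corrupted. The proof dominates the corrupted truncated inner product by a sum of independent functions of the clean data, so one Chernoff bound replaces the usual separate estimates for a sum and a maximum. The printed theorem needs three corrections, each of which we justify by a counterexample. Cellwise corruption requires truncating $2n_2$ products rather than $n_2$. The spectral bound concerns the symmetrized estimator. The printed rate needs a high-dimensional regime, such as $n\le d^\gamma$ for $n$ samples and $d$ variables. With these corrections we prove the printed rate and, for large enough nonzero entries, exact graph recovery by thresholding. Both follow from a sharper bound that holds for all $n$ and $d\ge2$ when $n_2\le n/2$.

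## 1 Introduction

A Gaussian graphical model describes conditional independence among the coordinates of a vector with law $N_d(\mathbf 0,\Sigma^*)$. Its edges are the nonzero off-diagonal entries of $\Theta^*=\Sigma^{*-1}$. When $\Theta^*$ has at most $s$ nonzero entries per row and bounded column sums, the CLIME estimator of Cai et al. (2011) attains spectral error of order $s\sqrt{\log d/n}$ from $n$ clean samples. A single corrupted entry, however, can ruin the sample covariance matrix on which it relies.

Wang & Gu (2017) replace that matrix by one built from the truncated inner product of Chen et al. (2013). Their Theorem 4.2 asserts that $n_2$ corruptions per variable add only a term of order $s\,n_2\log d/n$ to the error.

In this paper we prove that theorem from first principles. The key step is a deterministic inequality. Whatever the adversary does, the truncated sum of the corrupted products is at most a constant plus $\sum_i f(p_i)$, where the $p_i$ are the clean products and $f$ is a fixed piecewise linear function. This sum has independent terms and does not involve the adversary, so an ordinary Chernoff bound controls it. We use no maximal inequality, no count of large observations, no restricted eigenvalue condition and no quoted concentration theorem.

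The theorem is false if read literally, and we correct it in three places.

1. **Truncation number.** Two columns with $n_2$ corruptions each can produce $2n_2$ corrupted products, so $2n_2$ must be removed. This agrees with Chen et al. (2013), who allow half the truncation number per column. Under the outlier model, removing $n_2$ suffices.
2. **Regime.** The printed term $n_2\log d/n$ is too small when $d$ is fixed and $n\to\infty$. We prove a rate valid in every regime, which gives the printed one when $n\le d^\gamma$.
3. **Symmetrization.** The printed theorem refers to the unsymmetrized program. Its spectral bound holds for the symmetrized matrix, which Wang and Gu adopt as their final estimator and denote by the same symbol.

Section 2 reviews earlier arguments, and Section 3 defines the model and the estimator. Section 4 states the results, Section 5 proves them, and Section 6 concludes. Appendix A shows that none of the three corrections can be omitted. The proof does not depend on it.

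**Notation.** For a matrix $A$, let $\|A\|_{\infty,\infty}=\max_{jk}|A_{jk}|$ and $\|A\|_{1,1}=\sum_{jk}|A_{jk}|$. We write $\|A\|_1$ for the largest absolute column sum, $\|A\|_2$ for the spectral norm, and $A_{*k}$ for the $k$-th column. For symmetric $A$ we have $\|A\|_2\le\|A\|_1$. Finally, $x_+=\max(x,0)$.

## 2 Related Work

The closest earlier argument is that of Chen et al. (2013). They split a truncated inner product into the clean sum, the deleted clean terms and the surviving corrupted terms. A concentration inequality controls the first part, and a separate bound on the largest clean product controls the other two. Combining this with Theorem 6 of Cai et al. (2011) is the shortest earlier route we know to the corrected theorem, and it is our point of comparison. The proceedings text of Wang & Gu (2017) contains no proof, and we have not seen their longer version.

Trimmed means under adversarial corruption have also been studied by Liu et al. (2019), whose corruption term carries a factor $\log(nd)$, and by Lugosi & Mendelson (2021). Oliveira & Resende (2023) first bound the number of large observations, then compare trimming with clipping, and then apply concentration to the clipped sum. Corruption terms of the form $\eta\log(1/\eta)$ for sub-exponential data, with $\eta$ the corrupted fraction, are familiar from this literature. Our simplification is to absorb the large observations into the summands, which leaves only one tail event to estimate.

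The individual devices are known. Comparing surviving corrupted terms with deleted clean ones comes from Chen et al. (2013). The inequality $\sum_{i\in S}x_i\le |S|b+\sum_i(x_i-b)_+$ underlies the variational formula for conditional value-at-risk (Rockafellar & Uryasev, 2000). We claim no novelty for the passage from covariance to precision. It combines the entrywise bound of Xue & Zou (2012, Theorem 4), the usual cone inequality for $\ell_1$ minimization (Candès & Tao, 2007), and the symmetrization of Yuan (2010). We prove every step that we use.

## 3 Problem Setup and Estimation Method

### 3.1 Problem Setup

Let $d\ge2$, and let $X\in\mathbb R^{n\times d}$ have independent rows with law $N_d(\mathbf 0,\Sigma^*)$. The edge set is $E=\{(j,k):j\ne k,\ \Theta^*_{jk}\neq0\}$. An adversary sees $X$ and returns a matrix $\widetilde X$.

- In the *arbitrary corruption model*, at most $n_2$ entries of each column are changed. We set $m=2n_2$.
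- In the *outlier model*, at most $n_2$ rows are changed. We set $m=n_2$.

In both models, the changes to any two columns occupy at most $m$ rows. We assume $n_2\le n/2$ and put $n_1=n-n_2$.

### 3.2 Estimation Method

For $q\in\mathbb R^n$, let $T_m(q)$ be the sum of the entries left after deleting the $m$ of largest magnitude, with ties broken by index. The covariance estimate is
$$\widehat\Sigma_{jk}=\frac1{n_1}\,T_m\big((\widetilde X_{ij}\widetilde X_{ik})_{i=1}^n\big).$$
Robust CLIME first computes any minimizer
$$\widehat\Theta^1\in\operatorname*{argmin}_{\Theta}\|\Theta\|_{1,1}\quad\text{subject to}\quad\|\widehat\Sigma\Theta-I\|_{\infty,\infty}\le\lambda. \tag{3.1}$$
Both the objective and the constraint separate over columns. It then symmetrizes:
$$\widehat\Theta\in\operatorname*{argmin}_{\Theta=\Theta^\top\succeq0}\|\Theta-\widehat\Theta^1\|_1. \tag{3.2}$$
We use the closed cone so that the minimum exists. Any minimizer over positive definite matrices, as in Wang & Gu (2017), also solves (3.2).

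## 4 Main Results

**Assumption 4.1.** Each row of $\Theta^*$ has at most $s$ nonzero entries, $\|\Theta^*\|_1\le M$, and $\max_j\Sigma^*_{jj}\le\kappa$.

This is weaker than the assumption of Wang and Gu, which places every eigenvalue of $\Sigma^*$ in $[1/\kappa,\kappa]$. Define
$$\varepsilon=\sqrt{\frac{\log d}{n}}+\frac mn\log\frac{en}{m},$$
where the second term is $0$ if $m=0$.

**Theorem 4.2.** In the setting of Section 3, suppose that Assumption 4.1 holds and $\lambda\ge120M\kappa\varepsilon$. With probability at least $1-2/d$, simultaneously for all admissible corruptions,
$$\|\widehat\Theta^1-\Theta^*\|_{\infty,\infty}\le2M\lambda,\qquad \|\widehat\Theta^1-\Theta^*\|_1\le4sM\lambda,\qquad\|\widehat\Theta-\Theta^*\|_2\le8sM\lambda .$$
If also $\min_{(j,k)\in E}|\Theta^*_{jk}|>4M\lambda$, then $\widehat\Theta^1$ is nonzero with the correct sign on every edge, and
$$E=\{(j,k):j\ne k,\ |\widehat\Theta^1_{jk}|>2M\lambda\}.$$

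**Remark 4.3.** Cai et al. (2011) symmetrize instead by keeping whichever of $\widehat\Theta^1_{jk}$ and $\widehat\Theta^1_{kj}$ has smaller magnitude. That matrix also satisfies (5.1) and (5.2) below, so it enjoys all the conclusions of Theorem 4.2 at once.

The corrected theorem of Wang and Gu is a special case.

**Corollary 4.4.** In the setting of Section 3, suppose that Assumption 4.1 holds and that the eigenvalues of $\Sigma^*$ lie in $[1/\kappa,\kappa]$. Let $n_2\le a\sqrt n$, $n\ge4a^2$ and $n\le d^\gamma$. Put
$$r=\sqrt{\frac{\log d}{n}}+\frac{n_2\log d}{n},\qquad\lambda=CM\kappa^2r,\qquad C\ge120(2\gamma+3).$$
Then, with probability at least $1-2/d$,
$$\|\widehat\Theta-\Theta^*\|_2\le 8C\,M^2\kappa^2\Big(s\sqrt{\frac{\log d}{n}}+\frac{n_2s\log d}{n}\Big).$$
If also $\min_{(j,k)\in E}|\Theta^*_{jk}|\ge5CM^2\kappa^2r$, the edges and their signs are recovered as in Theorem 4.2.

**Remark 4.5.** Theorem 4.2 with $\lambda\asymp M\kappa\varepsilon$ retains the clean rate whenever $n_2\log n\lesssim\sqrt{n\log d}$. For $n\le d^\gamma$ this includes the range $n_2\lesssim\sqrt{n/\log d}$ in Corollary 4.4 of Wang & Gu (2017), and it is wider when $\log d\gg\log n$.

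## 5 Proof of the Main Results

We first remove the adversary from the problem.

**Lemma 5.1.** If $p,q\in\mathbb R^n$ differ in at most $m$ coordinates, then for every $b\ge0$,
$$T_m(q)\le2mb+\sum_{i=1}^n\big[p_i+(2|p_i|-b)_+\big].$$

*Proof.* Let $D$ be the set of deleted indices, and let $B$ be a set of exactly $m$ indices outside which $p=q$. The sets $B\setminus D$ and $D\setminus B$ have equal size, and no kept entry exceeds a deleted one in magnitude. Hence $\sum_{B\setminus D}|q_i|\le\sum_{D\setminus B}|q_i|=\sum_{D\setminus B}|p_i|$, and
$$T_m(q)-\sum_{i=1}^np_i=\sum_{B\setminus D}q_i-\sum_{B\cup D}p_i\le\sum_{B\cup D}2|p_i|\le2mb+\sum_{i=1}^n(2|p_i|-b)_+ .\qquad\square$$

The next lemma is the only probabilistic step.

**Lemma 5.2.** Suppose that $\max_j\Sigma^*_{jj}\le\kappa$ and $\log d\le n$. With probability at least $1-2/d$, every admissible corruption satisfies $\|\widehat\Sigma-\Sigma^*\|_{\infty,\infty}\le120\kappa\varepsilon$.

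*Proof.* Fix $j$, $k$ and a sign. Put
$$p_i=\pm\frac{X_{ij}X_{ik}}{12\kappa},\qquad q_i=\pm\frac{\widetilde X_{ij}\widetilde X_{ik}}{12\kappa},\qquad \mu=\mathbb Ep_i,\qquad Y_i=p_i+(2|p_i|-b)_+ ,$$
with $b=\log(n/m)$. If $m=0$, read $Y_i=p_i$ and $mb=0$.

A standard normal $G$ has $\mathbb Ee^{G^2/4}=\sqrt2$, so $|xy|\le(x^2+y^2)/2$ and convexity give $\mathbb Ee^{3|p_i|}\le2$. Since $|Y_i|\le3|p_i|$ and $x_+\le e^x$, it follows that
$$\mathbb Ee^{|Y_i|}\le2,\qquad \mathbb EY_i\le\mu+2e^{-b}=\mu+2m/n .$$
Let $u=\sqrt{\log d/n}\le1$. The power series gives $e^{uy}\le1+uy+u^2e^{|y|}$, so $\mathbb Ee^{uY_i}\le\exp(u\,\mathbb EY_i+2u^2)$. By independence and Markov's inequality,
$$\mathbb P\Big(\sum_{i=1}^nY_i>n\mu+2m+5nu\Big)\le e^{2nu^2-5nu^2}=d^{-3}.$$
This event depends only on the clean data. Outside it, Lemma 5.1 and $n_2|\mu|\le m$ give
$$\pm\frac{n_1}{12\kappa}\big(\widehat\Sigma_{jk}-\Sigma^*_{jk}\big)=T_m(q)-n_1\mu\le5nu+2mb+3m\le5n\varepsilon .$$
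Now use $n_1\ge n/2$ and a union bound over the $2d^2$ choices of $j$, $k$ and sign. $\square$

**Proof of Theorem 4.2.** We show that, with the stated probability,
$$\|\widehat\Theta^1_{*k}\|_1\le\|\Theta^*_{*k}\|_1\quad\text{for all }k, \tag{5.1}$$
$$\|\widehat\Theta^1-\Theta^*\|_{\infty,\infty}\le2M\lambda. \tag{5.2}$$
If $\log d>n$, then $\lambda\ge M\kappa\ge(\Sigma^*\Theta^*)_{11}=1$. In that case $\widehat\Theta^1=0$, and both claims are immediate.

Otherwise, work on the event of Lemma 5.2. The entries of $\widehat\Sigma\Theta^*-I=(\widehat\Sigma-\Sigma^*)\Theta^*$ and of its transpose $\Theta^*\widehat\Sigma-I$ are at most $\lambda$ in magnitude. Thus $\Theta^*$ is feasible in (3.1), which gives (5.1). Then (5.2) follows from the identity
$$\widehat\Theta^1-\Theta^*=\Theta^*(\widehat\Sigma\widehat\Theta^1-I)-(\Theta^*\widehat\Sigma-I)\widehat\Theta^1 ,$$
because the rows of $\Theta^*$ and the columns of $\widehat\Theta^1$ have $\ell_1$ norm at most $M$.

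By (5.2), every entry satisfies
$$|\widehat\Theta^1_{jk}-\Theta^*_{jk}|\le|\widehat\Theta^1_{jk}|-|\Theta^*_{jk}|+4M\lambda\,\mathbb 1\{\Theta^*_{jk}\neq0\}.$$
Summing over $j$ and using (5.1) gives $\|\widehat\Theta^1-\Theta^*\|_1\le4sM\lambda$. Since $\Theta^*$ is a candidate in (3.2),
$$\|\widehat\Theta-\Theta^*\|_2\le\|\widehat\Theta-\Theta^*\|_1\le2\|\widehat\Theta^1-\Theta^*\|_1\le8sM\lambda .$$
The claims about edges and signs follow directly from (5.2). $\square$

**Proof of Corollary 4.4.** The hypotheses give $n_2\le n/2$ and $\kappa\ge1$. They also give $m\log(en/m)\le2n_2(1+\gamma\log d)\le(2\gamma+3)n_2\log d$. Hence $\varepsilon\le(2\gamma+3)r$, and Theorem 4.2 applies. $\square$

## 6 Conclusions and Future Work

The corrected guarantee for Robust CLIME follows from one deterministic inequality, one Chernoff bound and one matrix identity. Lemma 5.2 uses Gaussianity only through $\mathbb E\exp(X_{ij}^2/(4\kappa))\le2$, so the error bounds extend to centered data satisfying this condition. We have not examined the hypothesis test of Wang & Gu (2017). Determining how the corrections affect it is a natural next step.

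## A Necessity of the Corrections

With $r$ as in Corollary 4.4 and $\lambda=CM\kappa^2r$, the printed theorem asserts spectral error at most $C_2M^2\kappa^2sr$ with probability at least $1-C_1/d$. Fix any positive constants $C,C_1,C_2$. Each example below violates this assertion while respecting the other two corrections.

### A.1 Truncating Only $n_2$ Products

Take $\Sigma^*=I$, $n=d$ and $n_2=1$, and delete only one product. Let the adversary overwrite every $X_{jj}$ by a number $t$.

For large $t$ we have $\widehat\Sigma=tA+A'$, with $A$ and $A'$ independent of $t$. The matrix $A$ has zero diagonal, and $n_1A_{jk}$ is whichever of $X_{jk},X_{kj}$ has smaller magnitude. Its entries above the diagonal are independent and have densities. Its determinant is a nonzero polynomial in these entries, as setting them all to $1$ shows. Hence $A$ is almost surely invertible, and $\widehat\Sigma^{-1}\to0$ as $t\to\infty$.

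Since $\widehat\Sigma^{-1}$ is feasible in (3.1), both $\widehat\Theta^1$ and $\widehat\Theta$ tend to $0$. The adversary can therefore force spectral error at least $1/2$, while the asserted bound tends to $0$ as $d\to\infty$.

### A.2 Fixed Dimension

Take $\Sigma^*=I$, fix $d>C_1+2$, set $n_2=\lfloor\sqrt n\rfloor$, and corrupt nothing. As $n\to\infty$, both $\lambda$ and the asserted bound are $O(n^{-1/2})$.

The number of $i$ with $X_{i1}^2>\frac12\log n$ is binomial with mean $n^{3/4-o(1)}$, so it exceeds $m$ with probability tending to one. Also $\sum_iX_{i1}^2=n+O_{\mathbb P}(\sqrt n)$. Hence, with probability tending to one,
$$\widehat\Sigma_{11}\le1-\frac{\log n}{3\sqrt n}.$$
On the event of Lemma 5.2 we have $\widehat\Sigma-I=O(\log n/\sqrt n)$, so $\widehat\Sigma^{-1}=2I-\widehat\Sigma+O(\log^2n/n)$ is positive definite. The constraint in (3.1) gives $\widehat\Theta^1=\widehat\Sigma^{-1}+O(\lambda)$. The same holds for $\widehat\Theta$, because $\widehat\Sigma^{-1}$ is a candidate in (3.2).

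Both estimators therefore have error at least $\log n/(4\sqrt n)$ with probability at least $1-2/d-o(1)$. This probability exceeds $C_1/d$ for large $n$.

### A.3 The Unsymmetrized Solution

Let $L$ be the graph Laplacian of the complete binary tree with root $o$, depth $h\to\infty$ and $d=2^{h+1}-1$ vertices. Let $W$ be diagonal, with $W_{oo}=1/2$ and all other diagonal entries $1$. Put
$$\Theta^*=WLW+d^{-2}I,\qquad s=4,\quad M=7,\quad\kappa=d^2,\quad n_2=0.$$
Choose $n\asymp d^8\log d$ so that $\lambda$ tends to a fixed $\lambda_0\in(0,1/4)$. The asserted bound equals $(C_2/C)sM\lambda=O(1)$.

Work on the event of Lemma 5.2, where $\|\widehat\Sigma-\Sigma^*\|_{\infty,\infty}=O(d^{-2})$. Then $\Theta^*$ is feasible, so $\|\widehat\Theta^1\|_1\le7$. Moreover, if $\theta=\Theta^*x$ with $\|\theta\|_1$ and $\|x\|_\infty$ bounded, then
$$\|\widehat\Sigma\theta-x\|_\infty=O(d^{-2}),\qquad\|\theta-WLWx\|_1=O(d^{-1}).$$

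Fix a leaf $k$ with parent $v$. Put $\widehat\theta=\widehat\Theta^1_{*k}$ and $g=LW\Sigma^*\widehat\theta$. The entries of $g$ sum to zero, and feasibility gives $g_k\ge1-2\lambda-O(d^{-2})$. Hence
$$\|\widehat\theta\|_1+|\widehat\theta_o|=\|g\|_1+O(d^{-1})\ge2(1-2\lambda)-O(d^{-1}). \tag{A.1}$$

We now construct a competitor. Put $\lambda'=\lambda-1/d$ and $f=\lambda'/(h-1)$. Let $x_k=1-\lambda'$, and let $x$ increase linearly from $0$ to $\lambda'$ along the path from $o$ to $v$. Give every remaining vertex the value at its nearest point on that path.

Then $Wx=x$. The vector $Lx$ equals $1-2\lambda'$ at $k$, $f-(1-2\lambda')$ at $v$, $-f$ at $o$, and $0$ elsewhere. For large $h$, the vector $\Theta^*x$ is thus feasible for column $k$, and
$$\|\widehat\theta\|_1\le\|\Theta^*x\|_1=2(1-2\lambda)-f/2+O(d^{-1}).$$
Comparing this with (A.1) gives $|\widehat\Theta^1_{ok}|\ge\lambda_0/(3h)$ for all $2^h$ leaves $k$, although $\Theta^*_{ok}=0$. Therefore
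$$\|\widehat\Theta^1-\Theta^*\|_2\ge\frac{2^{h/2}\lambda_0}{3h}\longrightarrow\infty .$$

For small $\lambda_0$ the minimum signal condition also holds here, yet $\widehat\Theta^1$ has false edges. Exact graph recovery from $\widehat\Theta^1$ therefore requires a threshold, as in Theorem 4.2.
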